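# Approximation Schemes for Constrained Markov Decision Processes with Non-concave Probability Modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained MDPs whose actions select transition probabilities from a continuous set. Marecki, Petrik, and Subramanian reduced these problems to convex programs when the rewards are concave or their concave envelopes are available. We give a fully polynomial approximation scheme that needs no envelope. It allows arbitrary monotone piecewise linear costs, including fixed charges, on the changes of individual and cumulative transition probabilities. It also covers convex quadratic rewards on boxes. The computed policy satisfies any number of quality constraints exactly, with no strict feasibility assumption. Unless P = NP, the problem has no exact polynomial algorithm, and one further linear restriction on the actions rules out a fully polynomial scheme. For boxes with a fixed number of such restrictions, we give a linear program of polynomial size for each fixed accuracy.

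## 1 Introduction

A loan servicer can pay to change the odds that a loan moves between levels of delinquency. It wants to spend as little as possible while keeping the expected fraction of defaults below prescribed limits. The cost of an intervention need not be convex in its size: opening a program carries a fixed charge, and larger programs may be cheaper per unit. The limits often come from regulation, so a plan that nearly meets them is not acceptable.

Marecki, Petrik, and Subramanian [1] modeled this task as a constrained Markov decision process (CMDP) with continuous probability modulation. They derived a convex formulation for concave rewards [1, Theorem 4.6] and showed that other rewards can be replaced by their concave envelopes [1, Theorem 5.3]. The second result is efficient only when the envelope is tractable. Their general construction for convex rewards ranges over all extreme points of the action set, which can be exponentially many even for a box. They leave the scalability of envelopes as an open problem.

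Our main result, Theorem 4.3, removes the envelope requirement for a broad class of rewards. Suppose that the actions are described by bounds on individual and cumulative transition probabilities. Suppose also that each of these quantities has a piecewise linear cost, possibly discontinuous, that is nondecreasing in the deviation from its base value. We then decide feasibility and compute a policy that meets every constraint exactly and costs at most $1+\varepsilon$ times the optimum. The time is polynomial in the input length and $1/\varepsilon$. The theorem also permits affine rewards and rewards that grow with the deviation.

The difficulty is that dualizing the constraints adds a linear term to each one-step problem. This term has arbitrary signs and can be exponentially larger than the cost. We therefore need a one-step algorithm whose error is proportional to the cost alone. We obtain one by showing that each coordinate of a good action can be moved slightly toward a computable anchor at little loss. This turns points into intervals so wide that their sums merge into polynomially many components.

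CMDPs with listed actions are solved by linear programming [2], and approximation schemes are known for their deterministic policies [3]. Recent algorithms for robust MDPs handle polyhedral sets of transition probabilities, but their one-step problems are linear programs [4]. Tractable envelopes are known under submodularity assumptions [5], which we do not make. Our one-step problem is closest to capacitated lot-sizing, which has fully polynomial schemes for monotone costs [6, 7]. These do not apply here, because the linear term destroys monotonicity and their error is relative to the whole objective. That wide intervals can make subset sum easy was observed in [8]. Finally, running the ellipsoid method with an approximate oracle is an established technique [9, 10], which has been used with MDP solvers [11]. Daskalakis and Weinberg [12] combine it with oracles that lose nothing on a linear term, as we do. The main new ingredient is the oracle itself.

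Section 2 fixes the model, and Section 3 reduces the CMDP to a one-step problem. Section 4 solves that problem and proves the main theorem. Section 5 gives lower bounds and an explicit linear program for richer action sets. Section 6 returns to the loan model.

## 2 Framework

This section recalls the model of [1] and describes how functions are represented.

There are disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_T$ with union $\mathcal S$, and an initial distribution $\alpha$ on $\mathcal S_1$. A state $s\in\mathcal S_t$ with $t<T$ has a compact set $\mathcal A(s)$ of distributions on $\mathcal S_{t+1}$, which contains a base distribution $b(s)$. Action $a\in\mathcal A(s)$ earns a bounded measurable reward $r(s,a)$, and the next state is drawn from $a$. We regard $\alpha$ and all actions as vectors in $\mathbb R^{\mathcal S}$. A terminal state has the single action $\mathbf 0$, with reward zero.

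Policies may be randomized and history dependent. Let $d_\pi(s)$ be the probability that $\pi$ visits $s$. For a function $h(s,a)$, put $\rho_h(\pi)=\mathbf E\sum_t h(S_t,A_t)$. The *return* is $\rho=\rho_r$.

**Definition 2.1.** Given sets $\mathcal Q_i\subseteq\mathcal S$ and numbers $q_i$ for $i\in\mathcal I$, a policy is *feasible* if it satisfies the quality constraints $\sum_{s\in\mathcal Q_i}d_\pi(s)\le q_i$. The goal is to maximize the return over feasible policies.

Let $\bar a_s$ be the mean action of a policy, conditional on visiting $s$. By induction on $t$, the vector $d_\pi$ is the unique solution of
$$d=\alpha+\sum_{s}d(s)\,\bar a_s. \tag{2.1}$$
In particular, replacing an action by a mixture of actions with the same mean preserves feasibility.

All data are rational, and $L$ denotes their total encoding length. A *piecewise linear* function on a compact interval containing $0$ is given by its breakpoints, its values there, and an affine function on each open segment between them. Jumps are allowed. The breakpoints include $0$ and the endpoints, and functions of the same variable share their breakpoints.

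The *piece* of a point $y$ is $\{y\}$ if $y$ is a breakpoint, and otherwise the closed segment between the adjacent breakpoints. For a piece $P$, let $\varphi^P$ be the affine function that agrees with $\varphi$ on the relative interior of $P$. If $\varphi$ is upper semicontinuous, then
$$\varphi^P\le\varphi\quad\text{on }P. \tag{2.2}$$

We call $\varphi$ *monotone* if $\varphi(0)=0$ and $\varphi(\theta y)\le\varphi(y)$ for all $y$ and all $\theta\in[0,1]$. Such a function is nonnegative and need not be symmetric.

## 3 CMDPs with One-Step Oracles

We first show that an approximate solver for the unconstrained one-step problem yields an exactly feasible policy. The argument adapts [9, 10, 12].

**Definition 3.1.** Let $h(s,a)$ be measurable with $|h|\le2^\beta$, and zero at terminal states. A *one-step oracle* for $(r,h)$ receives a state $s$ and a rational $v\in\mathbb R^{\mathcal S}$. It returns $a\in\mathcal A(s)$ and $r(s,a)$, both rational of encoding length at most $\beta$, such that
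$$r(s,a)+v^{\mathsf T}a\ \ge\ h(s,a')+v^{\mathsf T}a'\qquad\text{for all }a'\in\mathcal A(s). \tag{3.1}$$

**Theorem 3.2.** *Given a one-step oracle, one can either determine that no feasible policy exists, or compute a feasible Markov policy $\pi$ with $\rho(\pi)\ge\rho_h(\pi')$ for every feasible $\pi'$. The time and the number of oracle calls are polynomial in $L$ and $\beta$. The policy randomizes in at most $|\mathcal I|$ states.*

The proof uses the usual linear program for finite sets $V(s)\subseteq\mathcal A(s)$:
$$
\begin{aligned}
\max_{u\ge0}\quad&\sum_{s}\sum_{a\in V(s)}r(s,a)\,u(s,a)\\
\text{s.t.}\quad&\sum_a u(s,a)=\alpha(s)+\sum_{s',a}u(s',a)\,a(s)&&s\in\mathcal S,\\
&\sum_{s\in\mathcal Q_i}\sum_a u(s,a)\le q_i&&i\in\mathcal I.
\end{aligned}\tag{3.2}
$$
Denote its value by $\operatorname{val}(V)$. The dual minimizes $\alpha^{\mathsf T}v+q^{\mathsf T}\lambda$ subject to $\lambda\ge0$ and
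$$v(s)+\sum_{i:\,s\in\mathcal Q_i}\lambda_i\ \ge\ r(s,a)+v^{\mathsf T}a\qquad s\in\mathcal S,\ a\in V(s). \tag{3.3}$$
The dual is always feasible: take $\lambda=0$ and choose $v$ backward in time.

**Lemma 3.3.** *For a rational $\gamma$, one can in oracle-polynomial time either*

*(A) conclude that $\rho_h(\pi')\le\gamma$ for every feasible $\pi'$, or*

*(B) find sets $V$ of oracle outputs for which (3.2) is feasible and $\operatorname{val}(V)>\gamma$.*

*Proof.* We use the following form of the ellipsoid method [13, Section 6.4]. Suppose a polyhedron is defined by rational inequalities of encoding length at most $\phi$ and is given by a strong separation oracle. Then a deterministic algorithm finds a point in it, or declares it empty, in oracle time polynomial in $\phi$ and the dimension.

Let $D_\gamma(V)$ be the set of dual feasible points with objective at most $\gamma$. Let $\bar V(s)$ be the finite set of all actions that, like their rewards, have encoding length at most $\beta$. Run the algorithm on $D_\gamma(\bar V)$. At a query $(v,\lambda)$, call the one-step oracle in every state. Check $\lambda\ge0$, the objective bound, and (3.3) for the returned actions. If an inequality fails, supply it as the separating inequality.

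If none fails, stop. By (3.1), inequality (3.3) holds with $h$ in place of $r$ for every action in $\mathcal A(s)$. Take expectations under a feasible $\pi'$ with visitation probabilities $d$. By (2.1),
$$\rho_h(\pi')\le\sum_s d(s)\big(v(s)-v^{\mathsf T}\bar a_s\big)+\sum_i\lambda_i\sum_{s\in\mathcal Q_i}d(s)\le\alpha^{\mathsf T}v+q^{\mathsf T}\lambda\le\gamma .$$
This is (A). If the algorithm outputs a point of $D_\gamma(\bar V)$, that point passes the same checks, and (A) follows again.

Otherwise the algorithm declares emptiness. Let $V$ consist of the actions returned during the run. Every answer was also valid for $D_\gamma(V)$, which obeys the same bound $\phi$. Hence $D_\gamma(V)$ is empty. The dual for $V$ is feasible, so its optimum is finite and exceeds $\gamma$. Strong duality gives (B). □

*Proof of Theorem 3.2.* Put $\Gamma=T2^\beta$, so that $|\rho_h|<\Gamma$. Apply Lemma 3.3 with $\gamma=-\Gamma$. Outcome (A) means that no policy is feasible.

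Otherwise, bisect $[-\Gamma,\Gamma]$. Maintain numbers $\gamma_-,\gamma_+$ and sets $V$ such that $\operatorname{val}(V)>\gamma_-$ and $\rho_h(\pi')\le\gamma_+$ for all feasible $\pi'$. Program (3.2) has $|\mathcal S|+|\mathcal I|$ rows. By Cramer's rule, its value has denominator at most some $\Delta=2^{\operatorname{poly}(L,\beta)}$, uniformly over $V\subseteq\bar V$. Stop when $\gamma_+-\gamma_-\le\Delta^{-2}$, and apply the lemma once more with $\gamma=\operatorname{val}(V)$. In case (A), keep $V$. In case (B), the new sets have value at least $\operatorname{val}(V)+\Delta^{-2}>\gamma_+$, and we use them instead. Either way, $\operatorname{val}(V)\ge\rho_h(\pi')$ for all feasible $\pi'$.

Take a basic optimal solution $u$. Let $\pi(s,\cdot)$ be proportional to $u(s,\cdot)$, with an arbitrary action where $u(s,\cdot)=0$. By (2.1), $\pi$ is feasible and has return $\operatorname{val}(V)$.

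The last claim is the classical count [2]. The columns with $u(s,a)>0$ are linearly independent and vanish in the rows of unvisited states. Their number therefore exceeds the number of visited states by at most $|\mathcal I|$. □

For concave polyhedral rewards on polytopes, linear programming gives an oracle with $h=r$. So does scanning a list of the extreme points of an envelope. These cases of [1] are thus solved exactly, and different states may use different oracles. The next example shows why (3.1) allows no error in the linear term.

**Example 3.4.** *Let $T=2$ and $b=(1/2,1/2)$. For a fixed charge of $1$, up to $2\zeta$ of probability can be removed from the second state, whose probability must not exceed $1/2-\zeta$. The optimal cost is $1/2$, but the optimal multiplier is $1/(2\zeta)$. For tiny $\zeta$, an error proportional to $|v^{\mathsf T}a|$ overwhelms the cost.*

## 4 CMDPs with Monotone Costs and Gains

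We now construct an oracle for rewards that may be neither concave nor continuous.

Fix a nonterminal state, list its $n$ successors in some order, and write actions as $a=b+x$. Define $m=2n$ *features* of the modulation $x$:
$$y_j(x)=x_j,\qquad y_{n+j}(x)=x_1+\dots+x_j,\qquad j=1,\dots,n .$$

**Assumption 1.** Each nonterminal state has compact intervals $Y_1,\dots,Y_m\subseteq[-1,1]$ containing $0$, with $Y_m=\{0\}$ and $b_j+Y_j\subseteq[0,1]$ for $j\le n$, such that
$$\mathcal A(s)=b+X,\qquad X=\{x:\ y_j(x)\in Y_j\text{ for all }j\}.$$
Its reward is
$$r(s,b+x)=e^{\mathsf T}x+f+g(x)-c(x),\qquad g(x)=\sum_j g_j(y_j(x)),\quad c(x)=\sum_j c_j(y_j(x)).$$
The *costs* $c_j$ and the *gains* $g_j$ are monotone and piecewise linear. Costs are lower semicontinuous. Gains are continuous and satisfy $g_j(\theta y)\ge\theta^p g_j(y)$ for $\theta\in[0,1]$, where $p\ge1$ is a given integer.

All these data, including the order, may depend on the state. In the *box model*, the cumulative features have no costs or gains, and no bounds other than $y_m(x)=0$.

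**Example 4.1.** *The costs may be weighted absolute values as in [1], fixed charges, volume discounts, or arbitrary nondecreasing step tariffs. If the successors are ordered by increasing delinquency, the bounds $Y_{n+j}=[0,1]$ for $j<n$ require that an intervention make the next level stochastically smaller.*

**Example 4.2.** *Every $\Lambda$-Lipschitz piecewise linear $\varphi$ with $\varphi(0)=0$ has the form $g_j-c_j$, with $g_j(y)=\Lambda|y|$, $c_j=g_j-\varphi$, and $p=1$. Here $g_j+c_j\le3\Lambda$, so the next theorem gives an additive scheme for all such rewards.*

**Theorem 4.3.** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. A deterministic algorithm, running in time polynomial in $L$, $p$, and $1/\varepsilon$, either determines that no feasible policy exists or returns a feasible Markov policy $\pi$ such that*
$$\rho(\pi)\ \ge\ \rho(\pi')-\varepsilon\,\rho_{g+c}(\pi')\qquad\text{for every feasible }\pi'. \tag{4.1}$$
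*The policy randomizes in at most $|\mathcal I|$ states. If $r=-c$, its expected cost is at most $1+\varepsilon$ times the minimum. If $r=g$, its return is at least $1-\varepsilon$ times the maximum.*

We may assume that $1/\varepsilon$ is an integer. The proof needs three lemmas, the first of which controls encoding lengths. Let $N$ be the product of the denominators of all breakpoints at the state.

**Lemma 4.4.** *Let $\Psi(x)=v^{\mathsf T}x+\sum_j\varphi_j(y_j(x))$, where the $\varphi_j$ are upper semicontinuous and piecewise linear with these breakpoints. For each $x\in X$ there is $x'\in X\cap N^{-1}\mathbb Z^n$ with $\Psi(x')\ge\Psi(x)$. For rational inputs, it can be found in polynomial time.*

*Proof.* Let $P_j$ be the piece of $y_j(x)$. Choose a vertex $x'$ of the polytope $\{x':y_j(x')\in P_j\text{ for all }j\}$ that maximizes $v^{\mathsf T}x'+\sum_j\varphi_j^{P_j}(y_j(x'))$. This affine function equals $\Psi$ at $x$, and by (2.2) it is at most $\Psi$ at $x'$. Each feature has a $0/1$ coefficient vector with consecutive ones. The constraint matrix is therefore totally unimodular, and $x'\in N^{-1}\mathbb Z^n$. □

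The second lemma bounds the size of a dynamic program. Fix $\delta\in(0,1]$. Call a compact interval $I$ *wide at $z$* if its length is at least $\delta|y-z|$ for every $y\in I$.

**Lemma 4.5.** *(a) An interval containing $z$ is wide at $z$.*

*(b) If $I$ is wide at $z$ and $I'$ is wide at $z'$, then $I+I'$ is wide at $z+z'$.*

*(c) Consider subintervals of $[-1,1]$ that are wide at $z$, where $z$ and all endpoints are multiples of $1/D$ for a positive integer $D$. Their union has at most $1+2\delta^{-1}\ln(2D/\delta)$ components.*

*Proof.* Part (a) is immediate. Part (b) follows from the triangle inequality, because lengths add.

For (c), let $[z+l_i,z+u_i]$, $i=1,\dots,k$, be the components strictly to the right of $z$, in increasing order. The point $z+u_i$ lies in a wide interval inside its component, so $u_i-l_i\ge\delta u_i$. Hence $u_k\le2/\delta$ and
$$1/D\le l_1\le(1-\delta)u_1\le(1-\delta)l_2\le\dots\le(1-\delta)^ku_k .$$
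Thus $k\le\delta^{-1}\ln(2D/\delta)$. The left side is symmetric, and at most one component contains $z$. □

The third lemma is the oracle. Its error term does not involve $v$.

**Lemma 4.6.** *Given a rational $v\in\mathbb R^n$, one can find $x\in X\cap N^{-1}\mathbb Z^n$ such that*
$$v^{\mathsf T}x+g(x)-c(x)\ \ge\ \max_{x'\in X}\ \big[v^{\mathsf T}x'+(1-\varepsilon)g(x')-(1+\varepsilon)c(x')\big]. \tag{4.2}$$
*The time is polynomial in $L$, $p$, $1/\varepsilon$, and the encoding length of $v$.*

*Proof.* By Lemma 4.4, the maximum is attained at some $x^\star\in N^{-1}\mathbb Z^n$. So $W=g(x^\star)+c(x^\star)$ is zero or lies in $[2^{-\beta},2^\beta]$, for an integer $\beta=\operatorname{poly}(L)$.

We run the steps below for $C=0$ and for every power of two in this range. Each run produces candidates in $X$. We select the candidate with the largest left side in (4.2) and round it by Lemma 4.4. The running time bound will hold for every $C$. For the error bound it suffices to consider a *correct* $C$, meaning one with $W\le C\le2W$.

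*Step 1: the linear term becomes a nonnegative loss.* Let
$$J_j=\{y\in Y_j:\ g_j(y)+c_j(y)\le C\}.$$
This is a closed interval containing $0$. Compute a maximizer $x^0$ of $v^{\mathsf T}x$ subject to $y_j(x)\in J_j$ for all $j$, and make it a candidate. For a correct $C$, the point $x^\star$ is feasible in this linear program. If $C=0$ is correct, then $x^0$ satisfies (4.2). We continue only when $C>0$.

Duality provides multipliers $\mu_j$ such that $v^{\mathsf T}x=\sum_j\mu_jy_j(x)$ for all $x$, and $y_j(x^0)$ maximizes $\mu_jy$ over $J_j$. Define $\ell_j(y)=\mu_j\,(y_j(x^0)-y)$. Then $\ell_j\ge0$ on $J_j$, and
$$\sum_j\ell_j(y_j(x))=v^{\mathsf T}(x^0-x).$$
For a correct $C$, comparing $x^\star$ with $x^0$ on the right of (4.2) gives
$$v^{\mathsf T}(x^0-x^\star)\le g(x^\star)+2c(x^0)\le C+2mC\le3mC. \tag{4.3}$$
Consequently $y_j(x^\star)$ lies in
$$J_j'=\{y\in J_j:\ \ell_j(y)\le3mC\}.$$
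For every $C$, this is a closed interval containing $y_j(x^0)$.

On $J'_j$, put $F_j=\ell_j+c_j-g_j+C\ge0$. Then
$$F(x):=\sum_jF_j(y_j(x))=v^{\mathsf T}x^0+mC-\big[v^{\mathsf T}x+g(x)-c(x)\big].$$
For a correct $C$, it suffices to find $x$ with $F(x)\le F(x^\star)+\varepsilon W$. By (4.3), we also have $F(x^\star)\le5mC$.

*Step 2: points become wide intervals.* Set
$$\eta=\frac{\varepsilon C}{4m},\qquad\delta=\frac{\varepsilon}{4m(3m+p)},\qquad K=\frac{20m^2}{\varepsilon}+m.$$
Let the *anchor* $z_j$ be the point of $J_j'$ closest to $0$. Take $y\in J_j'$ and $\theta\in[1-\delta,1]$, and let $y'=z_j+\theta(y-z_j)\in J_j'$. The anchor lies between $0$ and $y$, so $y'=\theta'y$ for some $\theta'\in[1-\delta,1]$. Therefore
$$c_j(y')\le c_j(y),\qquad g_j(y')\ge(1-\delta)^pg_j(y)\ge g_j(y)-p\delta C .$$
Also $\ell_j(y')=\theta\ell_j(y)+(1-\theta)\ell_j(z_j)\le\ell_j(y)+3m\delta C$. Together these give
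$$F_j(y')\le F_j(y)+\eta. \tag{4.4}$$

For $k=0,\dots,K$, define
$$E_{j,k}=\{z_j+\theta(y-z_j):\ y\in J_j',\ F_j(y)\le k\eta,\ \theta\in[1-\delta,1]\}\subseteq J'_j.$$
By (4.4), $F_j\le(k+1)\eta$ on $E_{j,k}$.

Since $F_j$ is piecewise linear and lower semicontinuous, its sublevel set is a union of $O(L)$ closed intervals. Each of them generates one closed interval of $E_{j,k}$, which we call a *block*. Every block is wide at $z_j$. To see this, let $y$ be the generating point farthest from $z_j$. The block lies within distance $|y-z_j|$ of $z_j$, and it contains both $y$ and $z_j+(1-\delta)(y-z_j)$.

*Step 3: a dynamic program over exact partial sums.* Let $R_{0,0}=\{0\}$ and $R_{0,k}=\emptyset$ for $k>0$. For $1\le j\le n$ and $0\le k\le K$, let
$$R_{j,k}=\bigcup_{k'+k''+k'''=k}\big(R_{j-1,k'}+E_{j,k''}\big)\cap E_{n+j,k'''}. \tag{4.5}$$
Then $R_{n,k}$ is nonempty exactly when there are a vector $x$ and nonnegative integers $k_1,\dots,k_m$ with sum $k$ such that $y_j(x)\in E_{j,k_j}$ for all $j$. Any such $x$ belongs to $X$ and has $F(x)\le(k+m)\eta$. If some $k\le K$ qualifies, take the least one and make a corresponding $x$ a candidate.

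For a correct $C$, the point $x^\star$ qualifies with $k_j=\lceil F_j(y_j(x^\star))/\eta\rceil$. These integers sum to at most $F(x^\star)/\eta+m\le K$. The candidate thus satisfies
$$F(x)\le F(x^\star)+2m\eta=F(x^\star)+\varepsilon C/2\le F(x^\star)+\varepsilon W .$$

*Step 4: running time.* There are polynomially many anchors and block endpoints, each of polynomial encoding length. They have a common denominator $D$ with $\log D$ polynomial. All endpoints arising in (4.5) are multiples of $1/D$.

Let $Z_0=\{0\}$. Let $Z_j$ consist of $Z_{j-1}+z_j$ and the endpoints of all blocks of $E_{n+j,0},\dots,E_{n+j,K}$. Then $|Z_j|=O(nLK)$.

We claim that $R_{j,k}$ is a union of intervals, each wide at some point of $Z_j$. This holds for $j=0$. By induction, $R_{j,k}$ is a union of sets $(I+E)\cap E'$, where $I$ is wide at some $z\in Z_{j-1}$, and $E$ and $E'$ are blocks of features $j$ and $n+j$. If $I+E\subseteq E'$, the set is wide at $z+z_j$ by Lemma 4.5(b). Otherwise it is empty or contains an endpoint of $E'$, at which it is wide by Lemma 4.5(a). This proves the claim.

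Since $R_{j,k}\subseteq[-1,1]$, Lemma 4.5(c) shows that it has at most
$$|Z_j|\,\big(1+2\delta^{-1}\ln(2D/\delta)\big)$$
components. Storing each set as its list of components, we evaluate (4.5) exactly in polynomial time. We recover $x$ by backtracking from $0\in R_{n,k}$, always choosing the previous partial sum to be an endpoint of an interval of admissible values. All numbers then remain multiples of $1/D$. □

*Proof of Theorem 4.3.* Apply Lemma 4.6 to $e$ plus the restriction of $v$ to the successors. This is a one-step oracle for $h=r-\varepsilon(g+c)$. Its outputs lie on a fixed grid, so their encoding length is polynomial in $L$, whatever $v$ is. Theorem 3.2 gives (4.1) and the bound on randomization. The two special cases follow by substitution. □

The same oracle handles economies of scale in the total expenditure, and total variation limits on the modulation.

**Corollary 4.7.** *Let $g=0$. Theorem 4.3 remains true, with the new cost in place of $c$, after either of the following changes.*

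*(a) The cost is $\min_l\,(\kappa_l+\omega_l\,c(x))$ for a given finite list of numbers $\kappa_l,\omega_l\ge0$.*

*(b) In the box model, $\|x\|_1$ is bounded above, and a monotone, lower semicontinuous, piecewise linear cost of $\|x\|_1$ is added.*

*Proof.* For (a), apply Lemma 4.6 to each cost $\omega_lc$ and keep the best output. To compare it with $x'$, use the index $l$ attaining the minimum at $x'$, and note that $\kappa_l+(1+\varepsilon)\omega_lc\le(1+\varepsilon)(\kappa_l+\omega_lc)$.

For (b), sort the coefficients of the linear term so that $v_1\ge\dots\ge v_n$. If $j<j'$ and $x_j<0<x_{j'}$, move both coordinates toward zero by the same amount until one vanishes. This preserves feasibility, raises no cost, and does not lower $v^{\mathsf T}x$. We may therefore restrict attention to vectors with $x_1,\dots,x_l\ge0\ge x_{l+1},\dots,x_n$ for some $l\in\{1,\dots,n\}$. For these, $\|x\|_1=2y_{n+l}(x)$, so Assumption 1 holds for each $l$. Apply Lemma 4.6 for each $l$ and keep the best output.

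In both cases, Theorem 3.2 completes the proof. □

Theorem 4.3 is approximate, and it restricts both the action sets and the costs. The next section examines how far these restrictions are necessary.

## 5 CMDPs with Side Constraints

This section shows that several small extensions of Theorem 4.3 are impossible, and then treats action sets with additional constraints. We use the NP-hardness of Subset Sum and Partition. We also use that Subset Sum with a prescribed subset size $l$ is NP-hard, and W[1]-hard with parameter $l$ [14]. Part (b) below follows the reduction for two-dimensional knapsack in [15].

**Theorem 5.1.** *Consider the box model with $T=2$, $r=-c$, and at most two quality constraints. Algorithms must return a feasible policy whenever one exists. Assume P $\ne$ NP.*

*(a) The minimum cost cannot be computed in polynomial time.*

*(b) If one restriction $\sum_j\omega_j|x_j|\le\kappa$ with $\omega\ge0$ is added to the action set, there is no fully polynomial approximation scheme. Unless FPT = W[1], there is no scheme with time $\chi(1/\varepsilon)L^{O(1)}$ for any computable $\chi$.*

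*(c) If fixed charges are also allowed on the sums of disjoint pairs of coordinates, there is no fully polynomial approximation scheme.*

*(d) If the costs are nonnegative and continuous but not monotone, no polynomial algorithm achieves any finite approximation factor.*

*Proof.* Take positive integers $\nu_1,\dots,\nu_n\le B$, with target $B$, and put $u_j=\nu_j/B$. There is one initial state, with successors $0,\dots,n$. Let $b$ be the point mass at $0$, let $0\le a_j\le u_j$ for $j\ge1$, and require $d(0)\le0$. A feasible policy almost surely uses actions with $\sum_{j\ge1}a_j=1$.

(a) Charge $\nu_j$ when $a_j>0$. Each such action costs at least $B$. Cost $B$ is attainable exactly when a subset sums to $B$.

(b) Let $l\le B$. Charge $1$ for each $j\ge1$ with $a_j>0$, and impose $\sum_{j\ge1}(B-1/u_j)a_j\le B-l$. For the actions in use, this says $\sum_{j\ge1}a_j/u_j\ge l$. Such an action costs at least $l$, with equality only if $l$ coordinates equal their upper bounds and the rest vanish. So the minimum cost is $l$ if some $l$ of the integers sum to $B$. Otherwise it is at least $l+1$, or no policy is feasible. Accuracy $\varepsilon=1/(2l)$ distinguishes the cases.

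(d) Use $c_j(a_j)=\min\{a_j,u_j-a_j\}$. A feasible policy of cost zero exists exactly when a subset sums to $B$.

(c) Now put $u_j=\nu_j/\sum_i\nu_i$. The successors are $0$ and pairs $j',j''$, with $b_{j'}=u_j$. The bounds are $a_0\le1/2$ and $a_{j'},a_{j''}\le u_j$. Require $\sum_jd(j')\le0$ and $\sum_jd(j'')\le1/2$. Almost surely $a_{j'}=0$ for all $j$, so $\sum_ja_{j''}\ge1/2$, and the second constraint forces equality. Charge $1$ if $x_{j''}\ne0$, and another $1$ if $x_{j'}+x_{j''}\ne0$. Pair $j$ costs $1$ when $a_{j''}\in\{0,u_j\}$, and $2$ otherwise. The minimum cost is thus $n$ if the integers have an equal partition, and at least $n+1$ if not. Take $\varepsilon=1/(2n)$. □

Despite (b), every fixed accuracy is attainable with a fixed number of side constraints. It is attained by a single explicit linear program, in the style of the formulation in [1].

**Theorem 5.2.** *In the box model, intersect each action set with $k$ constraints $\sum_j\psi_{lj}(x_j)\le\kappa_l$ that hold at $x=0$, where the $\psi_{lj}$ are continuous, convex, and piecewise linear. In time $L^{O((k+1)/\varepsilon)}$ one can construct a linear program that is feasible exactly when the CMDP is, and obtain from its optimum a feasible policy satisfying (4.1).*

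The construction enumerates the largest terms, as in [16, 17]. It bounds the remaining error by a Shapley–Folkman argument, as in [18].

*Proof.* Fix a state and write $\varphi_j=g_j-c_j$, $w_j=g_j+c_j$, and $h=r-\varepsilon(g+c)$. The *cell* of a feasible $x$ is the polytope of feasible modulations whose $j$th coordinate lies in the piece of $x_j$, for every $j$. By (2.2), $x$ is a convex combination of vertices of its cell whose average $h$ is at least its own. Cell vertices have polynomial encoding length. At such a vertex, each $w_j(x_j)$ is therefore zero or in $[2^{-\beta},2^\beta]$, for an integer $\beta=\operatorname{poly}(L)$.

A *pattern* $\sigma$ consists of:

- a set $H$ of $\min\{n,\lceil4(k+1)/\varepsilon\rceil\}$ coordinates;
- a piece $J_j$ for each $j\in H$;
- a threshold $\tau$, which is zero or a power of two in $[2^{-\beta},2^\beta]$.

There are $L^{O((k+1)/\varepsilon)}$ patterns. For $j\in H$, let $\tilde\varphi_j=\varphi_j^{J_j}$. For $j\notin H$, let $J_j=\{y\in Y_j:w_j(y)\le\tau\}$ and $\tilde\varphi_j=\varphi_j$. Let $G_j$ consist of the endpoints of $J_j$ and the breakpoints in it.

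Define a cone $\mathcal Z_{s\sigma}$ in nonnegative variables $\xi_0$ and $\xi_{jy}$, $y\in G_j$, by
$$\sum_y\xi_{jy}=\xi_0\ \ (j\le n),\qquad\sum_{j,y}y\,\xi_{jy}=0,\qquad\sum_{j,y}\psi_{lj}(y)\,\xi_{jy}\le\kappa_l\xi_0\ \ (l\le k).$$
On it, define the linear maps $x_j(\xi)=\sum_yy\,\xi_{jy}$, $a(\xi)=\xi_0b+x(\xi)$, and
$$R(\xi)=e^{\mathsf T}x(\xi)+\big(f-2(k+1)\tau\big)\xi_0+\sum_{j,y}\tilde\varphi_j(y)\,\xi_{jy}.$$
The linear program is
$$
\begin{aligned}
\max_{d,\ \xi^{s\sigma}\in\mathcal Z_{s\sigma}}\quad&\sum_{s,\sigma}R(\xi^{s\sigma})\\
\text{s.t.}\quad&d=\alpha+\sum_{s,\sigma}a(\xi^{s\sigma}),\\
&d(s)=\sum_\sigma\xi_0^{s\sigma}&&s\notin\mathcal S_T,\\
&\sum_{s\in\mathcal Q_i}d(s)\le q_i&&i\in\mathcal I.
\end{aligned}\tag{5.1}
$$

*From solutions to policies.* Let $\xi$ be a vertex of the polytope $\mathcal Z_{s\sigma}\cap\{\xi_0=1\}$. By Jensen's inequality, $a(\xi)\in\mathcal A(s)$. At most $n+k+1$ of the $\xi_{jy}$ are positive, so at most $k+1$ of the distributions $\xi_{j\cdot}$ are not point masses.

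If $j\in H$ or $\xi_{j\cdot}$ is a point mass, then $\varphi_j(x_j(\xi))\ge\sum_y\tilde\varphi_j(y)\xi_{jy}$. For any other $j$, this inequality fails by at most $2\tau$, since $|\varphi_j|\le\tau$ on $J_j$. Hence $r(s,a(\xi))\ge R(\xi)$.

Given a solution of (5.1), decompose each $\xi^{s\sigma}$ into a nonnegative combination of such vertices. This takes polynomial time by the constructive Carathéodory theorem. In state $s$, play the resulting actions with probabilities proportional to their weights. By (2.1), the policy is feasible, and its return is at least the objective value.

*From policies to solutions.* Let $x$ be a cell vertex. Choose $H$ to contain the largest values $w_j(x_j)$, and let $J_j$ be the piece of $x_j$ for $j\in H$. Let $\omega$ be the largest value outside $H$, or zero if there is none, and choose $\tau\in[\omega,2\omega]$. Then
$$2(k+1)\tau\le4(k+1)\omega\le\varepsilon\,(g(x)+c(x)).$$
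Put $\xi_0=1$. Let $\xi_{j\cdot}$ be the point mass at $x_j$ if $x_j\in G_j$, and otherwise the distribution with mean $x_j$ on its two neighbors in $G_j$. These neighbors lie in the piece of $x_j$, where the $\psi_{lj}$ are affine and (2.2) applies. Thus $\xi\in\mathcal Z_{s\sigma}$, $a(\xi)=b+x$, and $R(\xi)\ge h(s,b+x)$.

Consider the polyhedron of pairs $\big(\sum_\sigma a(\xi^\sigma),z\big)$ with $\xi^\sigma\in\mathcal Z_{s\sigma}$, $\sum_\sigma\xi_0^\sigma=1$, and $z\le\sum_\sigma R(\xi^\sigma)$. It contains $(a,h(s,a))$ for every cell vertex, and hence for every action. It therefore contains the conditional mean of this pair under any feasible $\pi'$. Scaling by $d_{\pi'}(s)$ in each state gives a solution of (5.1) with value at least $\rho_h(\pi')$. □

## 6 Application to Loan Servicing with Economies of Scale

We now return to the loan model of [1], whose action sets are boxes around the base probabilities. Its non-concave example has reward $\|a-b\|_2^2$. On general boxes, maximizing this reward exactly is NP-hard. Indeed, on the box $|x_j|\le b_j$, the value $\sum_jb_j^2$ is attainable exactly when the numbers $b_j$ have an equal partition. The reward is not piecewise linear, but Theorem 4.3 still gives a purely multiplicative guarantee.

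**Corollary 6.1.** *For box action sets, there is a fully polynomial approximation scheme that satisfies all quality constraints exactly, for each of the following objectives:*

*(a) maximizing rewards $\sum_j\omega_jx_j^2$ with $\omega_j\ge0$;*

*(b) minimizing costs $\sum_j\big(\kappa_j\mathbf 1\{x_j\ne0\}+\omega_j|x_j|^\gamma\big)$ with $\kappa_j,\omega_j\ge0$ and a fixed rational $\gamma\in(0,1]$.*

*Proof.* Let $N$ be the product of the denominators of the box bounds, and let $i_0$ be the largest integer with $(1+\varepsilon)^{i_0}\le1/N$. Use the nodes $0$ and $\pm(1+\varepsilon)^i$ for $i_0\le i\le0$. Their total encoding length is polynomial. The vertices of $X$, and of its intersection with any closed orthant, lie in $N^{-1}\mathbb Z^n$.

(a) Let $\hat g$ interpolate $y^2$ linearly between the nodes. It is convex and at least $y^2$, and it is at most $(1+\varepsilon)y^2$ when $y=0$ or $|y|\ge1/N$. Between nodes, $|y\hat g'(y)|\le3\hat g(y)$, so Assumption 1 holds with $p=3$.

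Apply Theorem 4.3 to the gains $\omega_j\hat g$. Then replace each action by a mixture of vertices of $\mathcal A(s)$ with the same mean. Feasibility is preserved, and by convexity the interpolated return does not fall. At vertices, the two rewards differ by a factor of at most $1+\varepsilon$. The true return is thus at least $(1-\varepsilon)/(1+\varepsilon)$ times the optimum.

(b) For $y\ne0$, replace $|y|^\gamma$ by $(1+\varepsilon)^{\lceil\gamma i\rceil}$, where $i\ge i_0$ is least with $(1+\varepsilon)^i\ge|y|$. The new costs are monotone, lower semicontinuous step functions. They dominate the true costs, and exceed them by a factor of at most $(1+\varepsilon)^2$ on $N^{-1}\mathbb Z$.

The true cost is concave on each closed orthant. Each action can therefore be replaced by a mixture of modulations in $X\cap N^{-1}\mathbb Z^n$ with the same mean and no greater cost. So some optimal policy uses only these modulations, and Theorem 4.3 yields true cost at most $(1+\varepsilon)^3$ times the optimum.

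Rescaling $\varepsilon$ completes both parts. □

## 7 Conclusion

We showed that CMDPs with continuous probability modulation can be approximated in fully polynomial time without concavity or a tractable envelope. The scheme covers monotone costs on individual and cumulative probabilities, as well as the quadratic example of [1], and it meets all quality constraints exactly. The lower bounds show that approximation is unavoidable. They also show that a single weighted budget on the modulation excludes a fully polynomial scheme, although an explicit linear program still reaches every fixed accuracy.

The results are theoretical. The polynomial in Theorem 4.3 has high degree, the algorithm uses the ellipsoid method, and we report no experiments. A natural next step is to test the oracle of Lemma 4.6 within column generation. Another is to decide whether costs on arbitrary laminar groups of states can be approximated in polynomial time for each fixed accuracy.

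## References

[1] J. Marecki, M. Petrik, and D. Subramanian. Solution methods for constrained Markov decision process with continuous probability modulation. *UAI*, 2013. arXiv:1309.6857.

[2] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

[4] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

[5] Z. Wu, T. He, and M. Tawarmalani. Disjunctive submodular functions: Envelopes and applications to inventory and 0-1 quadratic optimization. arXiv:2609.30712, 2026.

[6] C. P. M. van Hoesel and A. P. M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26:339–357, 2001.

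[7] S. Chubanov, M. Y. Kovalyov, and E. Pesch. An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106:453–466, 2006.

[8] R. Diao, Y.-F. Liu, and Y.-H. Dai. A new fully polynomial time approximation scheme for the interval subset sum problem. arXiv:1704.06928, 2017.

[9] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.

[10] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20, 2002.

[11] J. Huang, F. Wu, D. Precup, and Y. Cai. Learning safe policies with expert guidance. arXiv:1805.08313, 2018.

[12] C. Daskalakis and S. M. Weinberg. Bayesian truthful mechanisms for job scheduling from bi-criterion approximation algorithms. arXiv:1405.5940, 2014.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

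[14] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.

[15] A. Kulik and H. Shachnai. There is no EPTAS for two-dimensional knapsack. *Information Processing Letters*, 110, 2010.

[16] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the m-dimensional 0-1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research*, 15, 1984.

[17] D. Bienstock. Approximate formulations for 0-1 knapsack sets. *Operations Research Letters*, 36, 2008.

[18] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 64, 2016.
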